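# Blank Spots in Dithering by Differences of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teuber, Steidl, Gwosdek, Schmaltz and Weickert place the dots of a halftone by minimizing a difference of two sums of Euclidean distances. In one dimension, their minimizers get the number of dots in every interval right up to one dot. We ask whether a two-dimensional minimizer can overlook a part of the image, and how dark that part can be. For every large $n$ we construct an $n\times n$ image containing a solid black square of at least $c\sqrt{\log n}$ pixels whose unique global minimizer has no dot within distance $\sqrt n$ of the square. This order is sharp. For every $n\times n$ image of integer total weight, and for freely placed dots that cannot be improved by relocating one of them, the number of dots in any smooth window of radius at least one pixel is correct up to $\mathcal O(\sqrt{\log n})$. The gray values need not be regular or bounded away from white.

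## 1 Introduction

Halftoning replaces a gray value image by black dots on white paper. A basic requirement is that every region should receive about as many dots as its darkness calls for. Following the electrostatic model of Schmaltz et al. [17], Teuber et al. [19] obtained the dots by minimizing a difference of convex functions. Pixels attract dots and dots repel each other, with forces that do not decay with distance. They solved the one-dimensional problem explicitly, and the solution meets the above requirement. In two dimensions they tested it numerically, by blurring the image and the dots with Gaussians.

The subsequent theory concerns the image as a whole. Consistency for a growing number of dots was studied in [8, 9]. In statistics the functional is known as the energy distance, and its minimizers as support points [13]. Colasanto et al. [5] determined the decay rate of its minimum for Ahlfors regular targets with connected support. For smooth kernels, Chen et al. [4] showed that stationary points integrate fixed functions better than their energy suggests.

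Estimates in individual windows are known for faster decaying interactions, see Petrache and Rota Nodari [16] for Coulomb minimizers and Peilen and Serfaty [15] for Riesz gases. They hold in the bulk of a regular background of positive density, for kernels $|x|^{-s}$ on $\mathbb R^d$ with $s\ge d-2$. The distance kernel corresponds to $s=-1<d-2$. Moreover, an image is an atomic background which may vanish on an arbitrary set.

In this paper we ask how much of an image an optimal halftone can leave out. One might expect a bounded number of dots, as in one dimension. The answer is that **the worst local error has the exact order $\sqrt{\log n}$.**

- A global minimizer can leave a black square of $c\sqrt{\log n}$ pixels completely blank (Theorem 5.2).
- For freely placed dots, no minimizer errs by more than $C\sqrt{\log n}$ dots in a smooth window of any position and any radius $r\ge1$ (Theorem 4.5). Instead of minimality, it suffices that no single dot can be relocated with profit.

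To our knowledge, neither a failure of this kind nor a local bound valid for all images has been obtained before.

Our upper bound builds on the weighted identity by which Mayboroda and Maz'ya [14] bounded gradients of biharmonic functions in three dimensions. Their identity is quadratic, and it cannot be applied directly because the potential of a halftone oscillates between the dots. We combine their weight with a nonlinear test function. The positivity of such expressions on nonnegative functions goes back to Bernis [2] and Langer and Maz'ya [11], see also [6]. The square function estimate of Dorronsoro [7] and Jones [10] then gives the exact order.

Section 2 fixes the setting and Section 3 recalls the one-dimensional case. The upper bound is proved in Section 4. Section 5, which is independent of Section 4, contains the extremal images. Conclusions follow in Section 6.

## 2 General Problem

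Let $n\ge2$ and $G=\{1,\dots,n\}^2$. An *image* is a weight $w:G\to[0,1]$, where $1$ means black, such that $m:=\sum_y w(y)$ is a positive integer. The functional of [19] is
$$E(p)=\sum_{k=1}^m\sum_{y\in G}w(y)|p_k-y|-\sum_{k<l}|p_k-p_l|,\qquad p\in\mathbb R^{2m}.$$
It has a minimizer by [19, Theorem 4.2]. Let $P$ be the set of dots, and put
$$\sigma:=\sum_{y\in G} w(y)\delta_y-\sum_{k}\delta_{p_k},\qquad U(x):=\int|x-y|\,d\sigma(y). \tag{1}$$
Moving $p_k$ to $x$ changes $E$ by $U(x)-U(p_k)+|x-p_k|$. We call a configuration *stable* if no such move lowers $E$, that is,
$$U(x)\ge U(p)-|x-p|\qquad\text{for all }p\in P,\ x\in\mathbb R^2. \tag{2}$$
Global minimizers are stable.

The letters $c,C$ denote positive absolute constants. We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ if also $B\lesssim A$.

**Remark 2.1.** Compare a dot $p$ of a stable configuration with a pixel $o$. By (2) and the triangle inequality, $|p-o|\le2\sum_yw(y)|y-o|\le 3n^3$. Since $\sigma$ has total mass zero, it follows that $|U|\lesssim n^5$.

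## 3 One-dimensional Problem

For a signal on $\{1,\dots,n\}$, Theorem 3.1 of [19] says that the number of dots to the left of a point is obtained by rounding the weight to the left of that point. Hence $|\sigma(I)|\le1$ for every interval $I$, and
$$\Big|\int\eta\Big(\frac{y-x}{r}\Big)\,d\sigma(y)\Big|\le\frac12\int|\eta'|$$
for every smooth, compactly supported $\eta$. In particular, two adjacent black pixels never stay blank. The bound is independent of the signal and of $n$, $x$ and $r$. We now determine what replaces it in the plane.

## 4 Two-dimensional Problem

Throughout this section the configuration is stable. We identify the image plane with $\{z=0\}$ in $\mathbb R^3$ and write $X=(x,z)$ and $d=d(X)=\operatorname{dist}(X,P)$. Euclidean derivatives are denoted by $D$ and the Laplacian by $\Delta_3$. Formula (1) defines $U$ on $\mathbb R^3$, with $\Delta_3^2U=-8\pi\sigma$. We move an arbitrary dot to the origin and subtract a constant so that $U(0)=0$.

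### 4.1 An Obstacle

The biharmonic extension of a planar Lipschitz function $f$ with vanishing normal derivative is
$$f(X)=\int_{\mathbb R^2}K(X,y)f(y)\,dy,\qquad K(X,y)=\frac{3|z|^3}{2\pi|X-y|^5}. \tag{3}$$
Its Fourier multiplier is $(1+|z||\xi|)e^{-|z||\xi|}$. It preserves positivity and affine functions, and it takes $|x|$ to $|X|$. Thus $U$ is the extension of its restriction to the plane.

We construct a minorant of $U$ which touches it at the dots and is as nearly radial as possible. For $s\in\mathbb R$ and $p\in P$ let
$$\varphi(s):=\inf_{y\in\mathbb R^2}\big(U(y)+10\,\big||y|-s\big|\big),\qquad b_p:=U(p)-\varphi(|p|),$$
$$\psi_0(x):=\varphi(|x|)+\max_{p\in P}\big(b_p-100|x-p|\big)_+ .$$
By (2) we have $\varphi(s)\ge-s$ and $0\le b_p\le2|p|$. Further, $\psi_0$ is $110$-Lipschitz and $\psi_0\le U$, with equality on $P$. Let $\beta(x,r)\lesssim r$ be the error of the best uniform approximation of $\psi_0$ by affine functions on the disc $B(x,r)$.

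Take a Whitney partition of unity $(\pi_Q)$ of $\mathbb R^2\setminus P$, see [18, Chapter VI]. Let $L_Q$ be the best affine approximation of $\psi_0$ on a disc circumscribing $\operatorname{supp}\pi_Q$, lowered by its error. Put $\psi:=\sum_Q\pi_QL_Q$, and $\psi:=\psi_0$ on $P$. The usual Whitney estimates give
$$0\le\psi_0-\psi\lesssim\beta(x,Cd),\qquad |D\psi|\lesssim1,\qquad |D^l\psi|\le C_l\,\beta(x,Cd)\,d^{-l}\quad(l\ge2).\tag{4}$$
Extend $\psi$ by (3) and set $u:=U-\psi$.

**Lemma 4.1. (Properties of the obstacle)**

i) On $\mathbb R^3$ we have $u\ge0$, $|z||Du|\lesssim u$ and $|D\psi|\lesssim1$. Moreover, $u=0$ on $P$.

ii) The function $\psi$ is $C^2$ off $P$. If $p$ is a dot nearest to $X$, then
$$|D^2\psi(X)|\lesssim d^{-2}\sum_{i\ge0}8^{-i}\beta(p,2^id)\lesssim d^{-1}.$$

iii) Off $P$, the distribution $\Delta_3^2\psi$ is a measure on the plane with density $\mathcal O(d^{-2})$.

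**Proof:** Part i) follows from (3), (4) and $|z||DK|\lesssim K$.

Let $L$ be the best affine approximation of $\psi_0$ on $B(p,d)$. Comparing approximations on consecutive discs, we get
$$|\psi-L|\lesssim\sum_{i\le k+C}2^{k-i}\beta(p,2^id)\qquad\text{on }B(p,2^kd).$$
If $|z|\ge d/2$, we differentiate under the integral, use $|D^lK|\lesssim|z|^{3-l}|X-y|^{-5}$ for $l\le3$, and sum over $k$. This gives the bound in ii) and $|D^3\psi|\lesssim d^{-2}$.

If $|z|<d/2$, the same argument applies to the part of $\psi-L$ outside $B(x,d/8)$. The remaining part, cut off smoothly within $B(x,d/4)$, has derivatives of each order $l\ge0$ bounded by $C_l\beta(p,Cd)d^{-l}$. The Fourier multiplier gives the same bounds for its extension, up to the plane from either side.

Finally, $\partial_z\psi=0$ on the plane off $P$. Hence $\psi$ is $C^2$ there, and $\Delta_3^2\psi=2\,\partial_z^3\psi(x,0+)\,dx$. $\square$

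Write $X=e^t\omega$ with $(t,\omega)\in\mathbb R\times S^2$, and let $v:=u/|X|$. Denote by $a(t)$ the mean of $v(t,\cdot)$ over $S^2$, and put $a_j:=\int_j^{j+1}a\,dt$ for $j\in\mathbb Z$. Our aim is to bound these slopes. We may assume $u\not\equiv0$, so that $a_j>0$.

The averages of $K(\cdot,y)$ over $\{R\le|X|\le eR\}$ and over $\{|X|\le R\}$ are both comparable to $K((0,0,R),y)$, uniformly in $y$. Together with Remark 2.1, whose bound for $U$ also holds on $\mathbb R^3$, this yields
$$a_j\approx e^{-4j}\int_{|X|\le e^j}u\,dX,\qquad a_{j\pm1}\le C_1a_j,\qquad a_j\lesssim n^2,\qquad a_j\lesssim1\ \text{ for }j\ge5\log n.\tag{5}$$

### 4.2 A Weighted Inequality

Let $\nabla,\Delta$ refer to the cylinder $\mathbb R\times S^2$ and $\nabla',\Delta'$ to $S^2$. Let $I'$ be the metric tensor of $S^2$. In polar coordinates,
$$|X|^3\Delta_3^2(|X|f)=(\Delta+3\partial_t+2)(\Delta-\partial_t)f=\Delta^2f+2\Delta f_t+2\Delta'f-f_{tt}-2f_t.$$
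With $\mathcal M:=\Delta-3\partial_t+2$, the corresponding bilinear form is
$$\mathcal B(f,\phi):=\int(\Delta-\partial_t)f\;\mathcal M\phi\;dt\,d\omega=\big\langle\Delta_3^2(|X|f),\phi\big\rangle .$$
For $0<\lambda\le10^{-3}$ our test function is
$$\Theta:=\Phi(v),\qquad\Phi(s):=s-\lambda\log(1+s/\lambda)\approx\frac{s^2}{s+\lambda}.$$
Let $\Psi(s):=\int_0^s\Phi$. We evaluate $\Psi,\Phi,\Phi',\dots$ at $v$, and abbreviate
$$W:=v+\lambda,\quad\alpha:=a-v,\quad S:=\nabla^2v-\alpha I',\quad Y:=\frac{|\nabla v|^2}{W}-2\alpha,\quad\Lambda:=\lambda(a+\lambda).$$
Thus $\Phi'=1-\lambda/W$. Define
$$\mathcal D(t):=\int_{S^2}\Big(\Phi'|S|^2+\big(|\nabla'v|^2-2\alpha^2\big)+v_t^2+\frac{\lambda Y^2}{W}+\frac{\Lambda v_t^2}{W^2}\Big)d\omega,$$
$$\mathcal E_j:=\int_{j-2}^{j+3}\mathcal D\,dt+(1+\lambda a_j)^2 .$$

The integral of $|\nabla'v|^2-2\alpha^2$ is nonnegative and controls the $H^1$ norm of the spherical harmonics of $v$ of degree at least two. The harmonics of degree at most one are controlled by $a$, because $v\ge0$. Hence
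$$\int_{S^2}\big(v^2+|\nabla v|^2\big)\lesssim a^2+\mathcal D,\qquad (a')^2\lesssim\mathcal D. \tag{6}$$

For a small $\kappa>0$ let $\rho(t):=\kappa/\cosh(\kappa t)$. Given integers $t_0,t_1$ with $t_1-t_0\ge1/\kappa$, put
$$\rho_i(t):=\rho(t-t_i),\qquad g(t):=\int_{t_0}^{t_1}\rho(t-s)\,ds .$$
Then $g\lesssim e^{-\kappa\operatorname{dist}(t,[t_0,t_1])}$, and
$$g'=\rho_0-\rho_1,\quad|g'|\le\kappa g,\quad\rho_0+\rho_1\lesssim\kappa g,\quad|g^{(l)}|\lesssim\kappa(\rho_0+\rho_1)\quad(l=2,3,4).\tag{7}$$

**Proposition 4.2. (Weighted inequality)**

If $\kappa$ is a sufficiently small absolute constant, then
$$\mathcal B(v,g\Theta)\ge\sum_j\Big(c\,g(j)\mathcal E_j+c\,\rho_0(j)a_j^2-C\rho_1(j)a_j^2-Cg(j)(1+\lambda a_j)^2\Big).$$

**Proof:** The function $v$ is bounded in $W^{1,\infty}\cap H^2$ uniformly on unit slabs, with bounds depending on $m$. Since $g$ decays exponentially, it suffices by mollification to compute for smooth $v\ge0$.

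For $k=k(t)$, integration by parts gives
$$\int k\Phi\,\Delta v=\int\big(k''\Psi-k\Phi'|\nabla v|^2\big),$$
$$\int k\Phi'v_t\,\Delta v=\int\Big(k'\Phi'\big(\tfrac12|\nabla v|^2-v_t^2\big)-\tfrac12k\Phi''v_t|\nabla v|^2\Big).$$
Bochner's formula gives
$$\int g\Phi'\big((\Delta v)^2-|\nabla^2v|^2-|\nabla'v|^2\big)=-\int\Big(\Delta v\,\nabla(g\Phi')\cdot\nabla v+\tfrac12\Delta(g\Phi')|\nabla v|^2\Big).$$
We use the last identity to eliminate $g\Phi''|\nabla v|^2\Delta v$ from $\int\Delta v\,\Delta(g\Phi)$, and the first two for the remaining terms. With $q(A):=\frac13(\operatorname{tr}A)^2+\frac23|A|^2$ we obtain $\mathcal B(v,g\Theta)=T_1+T_2+T_3$, where
$$\begin{aligned}
T_1&=\int g\Big[\Phi'\big(q(\nabla^2v)-\tfrac43|\nabla'v|^2+v_t^2\big)-\tfrac13\Phi'''|\nabla v|^4\Big],\\
T_2&=\int\big(g-\tfrac43g'\big)\Phi''v_t|\nabla v|^2,\\
T_3&=\int\Big[\big(g'-\tfrac23g''\big)\Phi'\big(|\nabla v|^2+2v_t^2\big)+\big(2g'-g''-2g'''+g''''\big)\Psi\Big].
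\end{aligned}$$

In $T_1$ we insert $q(\nabla^2v)=q(S)+\alpha(\frac43v_{tt}+\frac83\Delta'v)-\frac83\alpha^2$ and integrate the middle term by parts. Since $\Phi''=\lambda/W^2$ and $\Phi'''=-2\lambda/W^3$, the terms containing $\lambda\alpha^2$, $\lambda\alpha|\nabla v|^2$ and $\lambda|\nabla v|^4$ form a complete square. This is the reason for the choice of $\Phi$. The result is
$$\begin{aligned}
T_1=\int g\Big[&\Phi'q(S)+\tfrac43\big(|\nabla'v|^2-2\alpha^2\big)+\tfrac73v_t^2-\tfrac43\Phi'a'v_t+\frac{2\lambda Y^2}{3W}+\frac{4\Lambda v_t^2}{3W^2}\\
&-\frac\lambda W\big(\tfrac43|\nabla'v|^2+\tfrac{11}3v_t^2\big)\Big]-\frac43\int g'\Phi'\alpha v_t .
\end{aligned}$$
On each sphere $\int|a'v_t|\le\int v_t^2$, so the first line contributes at least $\frac23\int g\mathcal D\,dt$. As $\alpha$ has mean zero,
$$\lambda\int_{S^2}\frac{|\nabla v|^2}W=\lambda\int_{S^2}Y\le(4\pi\mathcal D\Lambda)^{1/2}.$$
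From this and $|\nabla v|^2/W\le|Y|+2(a+\lambda)$ we get
$$\int_{S^2}\Phi''|v_t||\nabla v|^2\lesssim\mathcal D^{3/4}\Lambda^{1/4}+\mathcal D^{1/2}\Lambda^{1/2}.$$
By (6) and (7), the last integral in $T_1$ is at most $C\sqrt\kappa\int(g\mathcal D+(\rho_0+\rho_1)a^2)\,dt$ in absolute value.

Finally, let $J:=\int_{S^2}\big(\Phi'(|\nabla v|^2+2v_t^2)+2\Psi\big)$. By (7), $T_3\ge\int(\frac12\rho_0-2\rho_1)J\,dt$. Jensen's inequality and (6) give $ca^2-C\lambda^2\le J\lesssim a^2+\mathcal D$. Moreover, $a_j^2\le\int_j^{j+1}a^2\le a_j^2+C\int_j^{j+1}\mathcal D$.

We add these estimates and apply Young's inequality. For small $\kappa$ all errors containing $\mathcal D$ are absorbed, because $\rho_1\lesssim\kappa g$. $\square$

From now on $\kappa$ is fixed. We record two more identities. The definitions of $S$ and $Y$ give
$$\mathcal M\Theta=2a+V,\qquad V:=\Phi'\operatorname{tr}S+\frac{\lambda Y}W-2\lambda\log\frac W\lambda-3\Phi'v_t,\qquad\int_{S^2}V^2\lesssim\mathcal D+\Lambda, \tag{8}$$
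where we used $\log^2s\le s$ for $s\ge1$. In the polar frame,
$$|X|\,D^2u=S+v_t\operatorname{Id}+aI'. \tag{9}$$

### 4.3 Position of the Dots

We next show that a large slope forces most dots onto a nearly radial curve.

Fix $j$ and rescale lengths and potentials by $e^{-j}$. Slab $j$ becomes $\mathcal A:=\{1\le|X|\le e\}$. Let $\mathcal A':=\{e^{-1}\le|X|\le e^2\}$ and $h:=|X|\Theta$. Then $0\le h\le u$, and $h=0$ on $P$.

We call the numbers $2^i\lambda$, $i\ge0$, *dyadic*. For dyadic $r\le1/100$ let $P_r$ be a maximal $r$-separated set of dots in $\{0.9\le|x|\le2.8\}$. Put
$$\mathcal N_j:=1+\lambda\,\#P_\lambda+\int_{\mathcal A\cap\{d\ge\lambda\}}|D^2\psi|^2,\qquad\Gamma:=\frac{\mathcal E_j}{(a_j\lambda)^2}\ge1 .$$

We use the following result [7, 10]. If $f:\mathbb R\to\mathbb R$ is $1$-Lipschitz and $\beta_f(s,r)$ is the error of its best uniform affine approximation on $[s-r,s+r]$, then
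$$\int_0^1\!\!\int_0^3\beta_f(s,r)^2\,ds\,\frac{dr}{r^3}\lesssim1. \tag{10}$$

**Lemma 4.3. (Alignment of the dots)**

i) $\int_{\mathcal A'}|D^2(h-a_j|X|)|^2\lesssim\mathcal E_j$.

ii) $\lambda\,\#P_\lambda\lesssim\Gamma$ and $\mathcal N_j\lesssim1/\lambda$.

iii) If $a_j\lambda$ exceeds a suitable absolute constant, then $\mathcal N_j\lesssim\Gamma$.

**Proof:** i) Let $k:=\Theta-a_j$. By (5), (6) and (8), the squared $L^2$ norms of $(\Delta+2)k$ and $k_t$ on $[j-2,j+3]\times S^2$ are $\mathcal O(\mathcal E_j)$. Let $\bar k(\omega)$ be an average of $k$ in $t$ against a smooth bump. Then $k-\bar k$ and $(\Delta'+2)\bar k$ obey the same bound.

The kernel of $\Delta'+2$ consists of the functions $b\cdot\omega$, $b\in\mathbb R^3$. Thus $\|k-b\cdot\omega\|_{L^2}^2\lesssim\mathcal E_j$ for some $b$. Interior elliptic regularity gives this bound in $H^2([j-1,j+2]\times S^2)$. Multiplying by $|X|$ proves i).

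ii) Extend $R:=h-a_j|X|$ from $\mathcal A'$ to $\mathbb R^3$ with $\|D^2R\|_2^2\lesssim\mathcal E_j$. Fix a small absolute constant $\varepsilon_0$. For a dot $p$ with $1/2\le|p|\le3$, let $r_p$ be the least dyadic number such that
$$\int_{B(p,r)}|D^2R|^2\le\varepsilon_0a_j^2r^3\qquad\text{for all }r\ge r_p .$$
Vitali's covering lemma shows, for dyadic $r$:
$$\text{an $r$-separated set of dots with }r_p>r\text{ has }\mathcal O(\Gamma\lambda^2/r^3)\text{ elements.}\tag{11}$$
We claim that for $y\in\mathbb R^2$,
$$s:=|y-p|\ge r_p\quad\text{and}\quad\big||y|-|p|\big|\le s/10\qquad\Longrightarrow\qquad h(y)\ge c\,a_js^2. \tag{12}$$
Indeed, $s\le\frac{20}9|p|$, so $y$ and $y':=\frac9{10}p+\frac1{10}y$ lie in $\mathcal A'$. The functional $\mathcal J(f):=\frac9{10}f(p)+\frac1{10}f(y)-f(y')$ annihilates affine functions. By the Sobolev and Poincaré inequalities,
$$|\mathcal J(R)|\lesssim s^{1/2}\|D^2R\|_{L^2(B(p,s))}\le\sqrt{\varepsilon_0}\,a_js^2 .$$
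On the other hand,
$$\big(\tfrac9{10}|p|+\tfrac1{10}|y|\big)^2-|y'|^2=\tfrac9{100}\big(s^2-(|y|-|p|)^2\big),$$
so $\mathcal J(|\cdot|)\ge cs^2$. Since $\mathcal J(h)\le h(y)/10$, the claim follows for small $\varepsilon_0$.

As $h$ vanishes at dots, (12) implies:
$$\text{the moduli of the }p\in P_r\text{ with }r_p\le r\text{ are $r/10$-separated.}\tag{13}$$
Now (11) and (13) give $\lambda\#P_\lambda\lesssim\Gamma$. The bound $\mathcal N_j\lesssim1/\lambda$ follows from $\#P_\lambda\lesssim\lambda^{-2}$ and $|D^2\psi|\lesssim1/d\le1/|z|$.

iii) We first show that $b_p\le r_p$ for $1/2\le|p|\le3$. This means that
$$U(y)+10\big||y|-|p|\big|\ge U(p)-r_p\qquad\text{for all }y\in\mathbb R^2.$$
If one of the hypotheses of (12) fails, this follows from (2). Otherwise
$$U(y)-U(p)\ge h(y)-Cs\ge(c\,a_j\lambda-C)s\ge0 .$$

Next we prove
$$\Sigma:=\sum_{r}\frac1r\sum_{p\in P_r}\beta(p,2r)^2\lesssim\Gamma, \tag{14}$$
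where $r\le1/100$ is dyadic. The terms with $r_p>r$ contribute $\mathcal O(\Gamma)$ by (11) and $\beta\lesssim r$.

For any other term, consider the dots $p'$ whose cone $(b_{p'}-100|\cdot-p'|)_+$ is positive somewhere in $B(p,2r)$. They satisfy $1/2\le|p'|\le3$, because $b_{p'}\le2|p'|$. Let $\ell$ be the largest of $\lambda$ and their radii $r_{p'}$. The definition of $\psi_0$ gives
$$\beta(p,2r)\lesssim\beta_\varphi(|p|,2r)+r^2+\min(r,\ell).$$
By (10) and (13), the first two summands contribute $\mathcal O(1)$ to $\Sigma$. So does the third when $\ell=\lambda$.

Now fix $\ell>\lambda$. By (11), the dots with $r_{p'}=\ell$ are covered by $\mathcal O(\Gamma\lambda^2/\ell^3)$ discs of radius $\ell$. By (13), each disc is within distance $2r+\ell$ of $\mathcal O(1+\ell/r)$ of the points $p$ in question. The contribution is therefore at most
$$C\,\Gamma\frac{\lambda^2}{\ell^3}\sum_r\Big(1+\frac\ell r\Big)\frac{\min(r,\ell)^2}r\lesssim\Gamma\frac{\lambda^2}{\ell^2}\log\frac{2\ell}\lambda .$$
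Summing over dyadic $\ell$ proves (14).

Finally, let $X\in\mathcal A$ satisfy $\ell\le d<2\ell$ with $\ell\le1/200$ dyadic. For dyadic $r\in[2\ell,1/100]$ choose $p(r)\in P_r$ within distance $r$ of a dot nearest to $X$. Lemma 4.1 ii) and the Cauchy–Schwarz inequality give
$$|D^2\psi(X)|^2\lesssim1+\ell^{-4}\sum_{r\ge2\ell}(\ell/r)^5\,\beta(p(r),2r)^2 .$$
The dots lie in a plane, so a given point of $P_r$ is chosen on a set of volume $\mathcal O(r^2\ell)$. For $d\ge1/200$ we have $|D^2\psi|\lesssim1$. Integrating and summing over $\ell$ yields $\int_{\mathcal A\cap\{d\ge\lambda\}}|D^2\psi|^2\lesssim1+\Sigma$. $\square$

### 4.4 Local Tone Error

The function $g\Theta$ is nonnegative and vanishes at the dots. Hence $\mathcal B(U/|X|,g\Theta)=-8\pi\int g\Theta\,d\sigma\le0$. With $\tilde\psi:=\psi/|X|$, this reads
$$\mathcal B(v,g\Theta)\le-\mathcal B(\tilde\psi,g\Theta). \tag{15}$$

**Lemma 4.4. (Contribution of the obstacle)**

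For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that
$$|\mathcal B(\tilde\psi,g\Theta)|\le\varepsilon\sum_j\big(g(j)\mathcal E_j+(\rho_0+\rho_1)(j)\,a_j^2\big)+C_\varepsilon\sum_jg(j)\mathcal N_j .$$

**Proof:** Choose a cutoff $0\le\chi\le1$ with $\chi=1$ where $d\le\lambda|X|$, $\chi=0$ where $d\ge2\lambda|X|$, and $|\nabla^l\chi|\lesssim\lambda^{-l}$ for $l=1,2$. We estimate slab by slab, in the rescaled variables of Subsection 4.3.

The balls $B(p,7\lambda)$, $p\in P_\lambda$, cover $\mathcal A\cap\operatorname{supp}\chi$. The balls $B_p:=B(p,10\lambda)$ have bounded overlap. Put
$$F_p:=\lambda+\int_{B_p}\big(|D^2h|^2+\Phi'|D^2u|^2\big).$$
By (6), (9) and Lemma 4.3 i), ii),
$$\sum_pF_p\lesssim\mathcal N_j+\mathcal E_j+a_j^2\lambda^3\#P_\lambda\lesssim\mathcal N_j+\mathcal E_j. \tag{16}$$
Since $h\ge0=h(p)$, the affine function approximating $h$ on $B_p$ is no larger than a multiple of the approximation error. The Sobolev and Poincaré inequalities therefore give
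$$\sup_{B_p}h^2\lesssim\lambda F_p,\qquad\int_{B_p}|Dh|^2\lesssim\lambda^2F_p. \tag{17}$$

*Away from the dots.* By (8),
$$\mathcal M\big((1-\chi)g\Theta\big)=2(1-\chi)ga+(1-\chi)\big(gV+2g'\Theta_t+(g''-3g')\Theta\big)-[\mathcal M,\chi](g\Theta).$$
The last two terms are supported in $\{d\ge\lambda\}$, where $(\Delta-\partial_t)\tilde\psi$ has $L^2$ norm $\mathcal O(\mathcal N_j^{1/2})$. By (6)–(8), (16) and (17), their own $L^2$ norm is at most a multiple of
$$g(j)(\mathcal E_j+\mathcal N_j)^{1/2}+(\rho_0+\rho_1)(j)\,a_j .$$
In the first term we integrate by parts over the whole cylinder and use $|\tilde\psi|+|\nabla\tilde\psi|\lesssim1$. This leaves $\int|\nabla((1-\chi)ga)|$. On slab $j$ it is bounded by a multiple of
$$g(j)\big(\mathcal E_j^{1/2}+a_j\lambda^2\#P_\lambda\big)+(\rho_0+\rho_1)(j)\,a_j .$$
Here $a_j\lambda^2\#P_\lambda\lesssim(\mathcal E_j\mathcal N_j)^{1/2}$ by Lemma 4.3 ii). By Young's inequality and (7), all these bounds have the required form.

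*Near the dots.* The function $\Theta$ belongs locally to $H^2$, and it vanishes together with its gradient at the dots. So the dots can be cut out, and Lemma 4.1 iii) gives
$$|\mathcal B(\tilde\psi,\chi g\Theta)|\lesssim\int_{\mathbb R^2}\chi g\,\Theta\,d^{-2}\,dx.$$

Let $H:=u(u+\lambda)^{-1/3}$. We claim that at every planar point $x\in B(p,8\lambda)$ which is neither a dot nor a pixel,
$$|DH(x,0)|^3\lesssim\int_0^\lambda\Phi'|D^2u|^2(x,z)\,dz+\lambda^{-3}H(x,0)^3. \tag{18}$$
We may assume $s:=|Du(x,0)|>0$. Fix a small absolute constant $\varepsilon_1$. Let $\ell\le\lambda$ be maximal with $|Du(x,z)-Du(x,0)|\le\varepsilon_1s$ for $0\le z\le\ell$. Lemma 4.1 i) gives $u(x,\ell)\ge cs\ell$. Since $u_z(x,0)=0$, we have $|u_z|\le\varepsilon_1s$ on the segment. Thus $u\approx u_0:=u(x,0)$ on it, and $s\ell\lesssim u_0$.

If $\ell=\lambda$, then $s\lesssim u_0/\lambda$. If $\ell<\lambda$, the integral in (18) is at least
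$$c\,\frac{u_0}{u_0+\lambda}\,\frac{s^2}\ell\ge c\,\frac{s^3}{u_0+\lambda}.$$
As $|DH|^3\le s^3/(u_0+\lambda)$, the claim follows in both cases.

We have $H^3\lesssim h^2+\lambda^2\lesssim\lambda F_p$ by (17). Hence the integral of $|DH|^3+\lambda^{-3}H^3$ over the planar disc $B(p,8\lambda)$ is $\mathcal O(F_p)$.

For compactly supported Lipschitz functions $f$ on the plane that vanish on $P$, Hardy's inequality [12] states that $\int|f|^3d^{-3}\lesssim\int|Df|^3$. (It follows from the one-dimensional inequality along the rays of each Voronoi cell.) We apply it to a cutoff of $H$. Since $\Theta\lesssim\lambda^{-1/3}H^2$, Hölder's inequality gives
$$\int_{\mathbb R^2\cap B(p,7\lambda)}\Theta\,d^{-2}\,dx\lesssim\lambda^{1/3}F_p^{2/3}.$$
By (16), the sum over $p$ is $\mathcal O\big(\mathcal N_j^{1/3}(\mathcal E_j+\mathcal N_j)^{2/3}\big)$. Young's inequality completes the proof. $\square$

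**Theorem 4.5. (Local tone error)**

Consider a stable configuration for an $n\times n$ image, for instance a global minimizer of $E$ on $\mathbb R^{2m}$. For every $\eta\in C^4(\mathbb R^2)$ supported in the closed unit disc, every $x\in\mathbb R^2$ and every $r\ge1$,
$$\Big|\sum_{y\in G}w(y)\,\eta\Big(\frac{y-x}r\Big)-\sum_{k=1}^m\eta\Big(\frac{p_k-x}r\Big)\Big|\le C\,\|\eta\|_{C^4}\sqrt{\log n}.$$

**Proof:** Proposition 4.2, (15) and Lemma 4.4 with small $\varepsilon$ yield
$$\sum_jg(j)\mathcal E_j+\sum_j\rho_0(j)a_j^2\lesssim\sum_j\rho_1(j)a_j^2+\sum_jg(j)\big((1+\lambda a_j)^2+\mathcal N_j\big). \tag{19}$$
We deduce that
$$\sup_j\;a_j\,e^{\kappa\min(j,0)/4}\lesssim\sqrt{\log n}. \tag{20}$$

We may assume that this supremum exceeds a large absolute constant, chosen after the constants $\delta$ and $M$ below. By (5) it is attained at some $t_0\ge-C\log n$. With $A:=a_{t_0}$ we have
$$a_j\le Ae^{\kappa(t_0-j)_+/4}\qquad\text{for all }j.$$
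For small $\delta>0$, let $t_1$ be the first integer beyond $t_0$ with $a_{t_1}\le\delta A$. By (5), $1/\kappa\le t_1-t_0\lesssim\log n$, and
$$\sum_j\rho_1(j)a_j^2\le A^2\sum_{i\in\mathbb Z}\rho(i)\min\big(\delta^2C_1^{2|i|},\,e^{\kappa|i|/2}\big).$$
The last series tends to zero with $\delta$. We fix $\delta$ so that this term is absorbed in (19) by half of $\rho_0(t_0)a_{t_0}^2=\kappa A^2$.

Next put $\lambda:=M/A$ with a large constant $M$. For $t_0\le j<t_1$ we have $a_j\lambda\ge\delta M$. Lemma 4.3 iii) gives $\mathcal N_j\lesssim\mathcal E_j/(\delta M)^2$, and we fix $M$ so that these terms are absorbed as well.

For the other $j$, Lemma 4.3 ii) gives $\mathcal N_j\lesssim A$, and their weights $g(j)$ have a bounded sum. Finally, $\sum_jg(j)(1+\lambda a_j)^2\lesssim t_1-t_0$. Thus (19) becomes $A^2\lesssim\log n+A$, which proves (20). Note that (20) holds whichever dot is taken as the origin.

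Suppose now that a dot lies within distance $2r$ of $x$, and take it as the origin. Multiply $\eta((\cdot-x)/r)$ by a fixed bump in $z/r$ equal to $1$ at $z=0$. This gives a function $\tilde\eta$ supported in $B(0,4r)$. By (5) and (20),
$$8\pi\Big|\int\tilde\eta\,d\sigma\Big|=\Big|\int U\,\Delta_3^2\tilde\eta\,dX\Big|\lesssim\frac{\|\eta\|_{C^4}}{r^4}\int_{B(0,4r)}(u+|\psi|)\,dX\lesssim\|\eta\|_{C^4}\sqrt{\log n}.$$

If instead $d(x)>2r$, apply this case with radius $d(x)$ and a fixed nonnegative bump equal to $1$ on $B(0,1/2)$. That window contains no dot. So the weight of $B(x,r)$ is $\mathcal O(\sqrt{\log n})$, and the assertion follows. $\square$

**Corollary 4.6. (Blank discs and Gaussian blurring)**

Under the assumptions of Theorem 4.5, let $r\ge1$.

i) If $B(x,2r)$ contains no dot, then the total weight in $B(x,r)$ is at most $C\sqrt{\log n}$.

ii) After convolution with the normalized Gaussian of standard deviation $r$, the image and the dots differ by at most $Cr^{-2}\sqrt{\log n}$ at every point.

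**Proof:** For i), apply the theorem with radius $2r$ and the bump just used. For ii), split the Gaussian by a partition of unity into functions supported in unit discs, with summable $C^4$ norms. $\square$

## 5 Extremal Examples

The potential $|x|-x_1$ has a cusp at the origin, as produced by a black spot without dots. Along the positive $x_1$-axis it vanishes to second order, so dots near this axis hardly feel it. We build up a large multiple of this potential from many pairs of dots.

First we need a criterion for global optimality. Its proof uses Crofton's formula as in Alexander [1]. For related comparisons between sliced and ordinary transport distances, see [3].

**Lemma 5.1. (Global minimizers on two rays)**

There is an absolute constant $\varepsilon_*>0$ with the following property. Let $0<\theta\le1$, and let $P$ consist of $m$ distinct points on the rays $|x_2|=\theta x_1>0$, with $|p-p'|\ge|p_2|/2$ for distinct $p,p'\in P$. If
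$$U(x)\ge U(p)-\varepsilon_*|x-p|\qquad\text{for all }p\in P,\ x\in\mathbb R^2, \tag{21}$$
then $P$ is the unique global minimizer of $E$, up to numbering.

**Proof:** Let $P'$ be another family of $m$ points, possibly with repetitions. Put $\tau:=\sum_{q\in P'}\delta_q-\sum_{p\in P}\delta_p$. Expanding $E$, we find
$$E(P')-E(P)=\mathcal I+\int U\,d\tau,\qquad\mathcal I:=-\frac12\iint|x-y|\,d\tau\,d\tau .$$
For a fixed smooth radial bump $\zeta\ge0$ supported in the unit disc, scaling gives
$$\mathcal I=c\int_0^\infty\!\!\int_{\mathbb R^2}\Big(\int\zeta\Big(\frac{y-x}r\Big)d\tau(y)\Big)^2dx\,\frac{dr}{r^2}.$$
If $2r<\operatorname{dist}(q,P)$, no bump of radius $r$ containing $q$ meets $P$, so there is no cancellation in it. The same holds with $P$ and $P'$ exchanged. Therefore
$$\sum_{q\in P'}\operatorname{dist}(q,P)+\sum_{p\in P}\operatorname{dist}(p,P')\lesssim\mathcal I. \tag{22}$$

Crofton's formula gives $\mathcal I=c\int_{S^1}\int_{\mathbb R}\tau(\{x\cdot\omega\le s\})^2\,ds\,d\omega$. Since $\tau$ takes integer values, the square dominates the absolute value. For a $1$-Lipschitz function $f$, the average of ridge functions
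$$\bar f(x):=\frac12\int_{-1}^1f(x_1+sx_2,0)\,ds$$
thus satisfies $|\int\bar f\,d\tau|\lesssim\mathcal I$. In particular, $|\int x_1\,d\tau|\lesssim\mathcal I$.

We have $|f-\bar f|\le2|x_2|$. So $k:=f-\bar f-2\theta x_1$ is $C$-Lipschitz, and $-4|p_2|\le k(p)\le0$ on $P$. Assign each $q\in P'$ to a nearest point of $P$, and let $n_p$ be the number of points assigned to $p$. If $n_p=0$, then $\operatorname{dist}(p,P')\ge|p_2|/4$. By (22),
$$\int k\,d\tau\le C\sum_{q}\operatorname{dist}(q,P)+\sum_p(n_p-1)k(p)\lesssim\mathcal I .$$
Hence $|\int f\,d\tau|\lesssim\mathcal I$ for every $1$-Lipschitz $f$.

By (21), the $\varepsilon_*$-Lipschitz function $\max_p(U(p)-\varepsilon_*|x-p|)$ lies below $U$ and equals $U$ on $P$. Thus $\int U\,d\tau\ge-C\varepsilon_*\mathcal I$. For small $\varepsilon_*$ we get $E(P')-E(P)\ge\mathcal I/2$, which is positive unless $\tau=0$. $\square$

**Theorem 5.2. (A black square without dots)**

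For every sufficiently large $n$ there is an $n\times n$ image containing a square $Q$ of at least $c\sqrt{\log n}$ black pixels with the following properties. The global minimizer of $E$ is unique up to numbering and consists of distinct grid points. None of its dots lies within distance $\sqrt n$ of $Q$.

**Proof:** Let $T$ be a large absolute integer. Let $b$ be the largest integer with $N:=Tb^2\le\frac14\sqrt{\log n}$, and put
$$\theta:=1/N,\qquad\gamma:=\theta^2/2,\qquad M:=2N^3 .$$
Define $y_1:=\lceil\sqrt n\,\rceil$, $y_{k+1}:=\lceil(1+\theta)y_k\rceil$ and $s_k:=Ny_k$. For $k=1,\dots,M$ consider the pixels
$$p_k^\pm:=(s_k,\pm y_k),\qquad c_k:=(s_k,0),$$
and let $Q:=\{0,\dots,b-1\}^2$. Set
$$w(p_k^\pm):=1-\frac1T,\qquad w(c_k):=\frac{2-\gamma}T,\qquad w:=1\ \text{ on }Q,$$
and $w:=0$ elsewhere.

Since $M\gamma/T=b^2$, the total weight is $m=2M$. For large $n$ we have $s_M\le Ny_1e^{4N^2}\le n/2$, so a translate of the picture fits into $G$. Also $b^2\ge c\sqrt{\log n}$, and all $p_k^\pm$ are farther than $\sqrt n$ from $Q$.

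We show that $P:=\{p_k^\pm\}$ satisfies the hypotheses of Lemma 5.1. The separation follows from $s_{k+1}-s_k\ge y_k\ge y_{k+1}/2$. To verify (21), write $U=T^{-1}\sum_k(R_k+Z_k)+U_Q$ with
$$\begin{aligned}
R_k(x)&:=2|x-c_k|-|x-p_k^+|-|x-p_k^-|+\gamma\big(|x+c_k|-|x-c_k|-s_k\big),\\
Z_k(x)&:=\gamma\big(|x|+s_k-|x+c_k|\big),\qquad\qquad U_Q(x):=\sum_{y\in Q}\big(|x-y|-|x|\big).
\end{aligned}$$

*The terms $R_k$.* We have $|DR_k(0)|=2\big|\gamma-1+(1+\theta^2)^{-1/2}\big|\lesssim\theta^4$. Taylor's formula for the second difference gives
$$|DR_k(x)|\lesssim\begin{cases}\theta^4+\theta^2|x|/s_k&\text{if }|x|\le s_k/2,\\ \min\big(1,y_k^2/|x-c_k|^2\big)+\theta^2&\text{if }s_k/2<|x|<2s_k,\\ \theta^2s_k/|x|&\text{if }|x|\ge2s_k.\end{cases}$$
The $s_k$ grow at least by the factor $1+\theta$. In the middle case there are $\mathcal O(1/\theta)$ indices, and their points $c_k$ are $c\theta|x|$-separated. Hence
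$$\sum_k|DR_k|\lesssim M\theta^4+\theta+1\lesssim1 .$$

*The terms $Z_k$.* Their sum $Z$ satisfies $0\le Z(x)\le N(|x|-x_1)$, because $M\gamma=N$. At $p=p_l^\pm$ this gives $Z(p)\le y_l/2$.

If $|x-p|\le y_l$, then $x$ and all $x+c_k$ form angles of at most $4\theta$ with the positive axis, on the same side of it. So $|DZ(x)|\le4\theta M\gamma=4$. Distinguishing $|x-p|\le y_l$ and $|x-p|>y_l$, we obtain $Z(x)\ge Z(p)-4|x-p|$ for all $x$.

*The term $U_Q$.* We have $|U_Q|\le2b^3$, and $|DU_Q(x)|\lesssim b^3/|x|$ for $|x|\ge4b$. Since $b^3\le y_1/T$ for large $n$, the same case distinction gives $U_Q(x)\ge U_Q(p)-CT^{-1}|x-p|$.

Altogether, $U(x)\ge U(p)-CT^{-1}|x-p|$ with $C$ independent of $T$. This is (21) once $T$ is large. $\square$

**Remark 5.3.**

i) **Sharpness.** The image is white within distance $\sqrt n$ of $Q$, apart from $Q$ itself. A bump or Gaussian of radius $n^{1/4}$ centered in $Q$ therefore shows that the factor $\sqrt{\log n}$ in Theorem 4.5 and in both parts of Corollary 4.6 has the best possible order.

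ii) **Dots on the grid.** The minimizer in Theorem 5.2 lies on the grid. Restricting the dots to the grid or to the image frame does not restore the square.

## 6 Conclusions

In two dimensions, exact minimization of the functional of [19] does not keep the local tone error bounded. An optimal halftone can omit a black square of any prescribed size. However, omitting a square of $A$ pixels from a disc of twice its diameter requires an image of side length $\exp(cA^2)$ when $A$ is large, and side length $\exp(CA^2)$ suffices. So the functional is locally faithful up to a very slowly growing error, although its forces have infinite range.

Our upper bound uses that a single dot may be moved anywhere in the plane. It makes no statement about dots constrained to the grid or the frame, or about the critical points that a descent algorithm may return. These cases remain open, as do the other kernels considered in [19].

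## References

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136, 1990.

[2] F. Bernis. Integral inequalities with applications to nonlinear degenerate parabolic equations. In *Nonlinear Problems in Applied Mathematics*, pages 57–65. SIAM, 1996.

[3] G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

[4] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, and C. J. Oates. Stationary MMD points. arXiv:2505.20754.

[5] F. Colasanto, M. Focardi, M. Fornasier, and F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.

[6] R. Dal Passo, H. Garcke, and G. Grün. On a fourth-order degenerate parabolic equation: Global entropy estimates, existence, and qualitative behavior of solutions. *SIAM Journal on Mathematical Analysis*, 29:321–342, 1998.

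[7] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the AMS*, 95:21–31, 1985.

[8] M. Fornasier, J. Haškovec, and G. Steidl. Consistency of variational continuous-domain quantization via kinetic theory. *Applicable Analysis*, 92:1283–1298, 2013.

[9] M. Fornasier and J.-C. Hütter. Consistency of probability measure quantization by means of power repulsion-attraction potentials. *Journal of Fourier Analysis and Applications*, 22:694–749, 2016.

[10] P. W. Jones. Square functions, Cauchy integrals, analytic capacity, and harmonic measure. In *Lecture Notes in Mathematics* 1384, pages 24–68. Springer, 1989.

[11] M. Langer and V. Maz'ya. On $L^p$-contractivity of semigroups generated by linear partial differential operators. *Journal of Functional Analysis*, 164:73–109, 1999.

[12] J. L. Lewis. Uniformly fat sets. *Transactions of the AMS*, 308:177–196, 1988.

[13] S. Mak and V. R. Joseph. Support points. *Annals of Statistics*, 46:2562–2592, 2018.

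[14] S. Mayboroda and V. Maz'ya. Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation. *Inventiones Mathematicae*, 175:287–334, 2009.

[15] L. Peilen and S. Serfaty. Local laws and fluctuations for super-Coulombic Riesz gases. arXiv:2511.18623.

[16] M. Petrache and S. Rota Nodari. Equidistribution of jellium energy for Coulomb and Riesz interactions. *Constructive Approximation*, 47:163–210, 2018.

[17] C. Schmaltz, P. Gwosdek, A. Bruhn, and J. Weickert. Electrostatic halftoning. *Computer Graphics Forum*, 29:2313–2327, 2010.

[18] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[19] T. Teuber, G. Steidl, P. Gwosdek, C. Schmaltz, and J. Weickert. Dithering by differences of convex functions. *SIAM Journal on Imaging Sciences*, 4:79–108, 2011. Theorem numbers refer to the preprint of April 29, 2010.
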